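# How stable can a minimum contrast estimator be?

Claude

*Autonomous unpublished manuscript*

**Summary.** Birgé and Massart (1993) call an estimation procedure stable if an error on the model, of the order of the minimax risk, changes its risk by a bounded factor only. They show that maximum likelihood is unstable. We ask whether another contrast can do better when it may be designed with full knowledge of the model, the sample size and the size of the error. In general no contrast is stable, and we determine the loss. For models with $M$ elements, the best contrast multiplies the squared Hellinger error by a factor whose worst-case order is exactly $\log M/\log\log M$. For models with metric entropy $\delta^{-1/\alpha}$, the minimax risk $n^{-\beta}$, where $\beta=2\alpha/(2\alpha+1)$, becomes $n^{-\beta^2}$ in the worst case, up to a logarithmic factor. This happens for every $\alpha>0$, whether or not the entropy integral converges.

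*Mathematics Subject Classification:* 62G05, 62G35, 62C20

## 1 Introduction

A minimum contrast estimator (M.C.E.) minimizes over a model an empirical mean $\gamma_n(t)=n^{-1}\sum_i\gamma(X_i,t)$. Birgé and Massart (1993) begin their study of these estimators with two requirements.

1) The risk over a compact parameter space $\Theta$ should be comparable to the minimax risk $R_n$.

2) This should remain true if the estimator is built on a model $\Theta'$ whose squared distance to $\Theta$ is of order $R_n$. They call this *stability*.

They prove that maximum likelihood can fail both requirements. The first failure has been much studied; see for instance Han (2021). We are concerned with the second one.

Their counterexample adds wild perturbations to a Lipschitz class, and the likelihood overfits them. This suggests several remedies: discretize the model, penalize it, truncate the logarithm, or invent a contrast for the model at hand. All of them keep the form of the criterion, which is a sum over the observations. Is this form compatible with stability?

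The known stable procedures for the Hellinger distance have another form. They compare candidates two at a time. This is so for the estimators of Birgé (1983, 1984, 2006) and for the $\rho$-estimators of Baraud, Birgé and Sart (2017) and Baraud and Birgé (2018). Their risk exceeds the well-specified bound by at most a constant times the squared error $\varepsilon$ on the model.

The negative results we know of concern particular criteria, such as the likelihood in the papers just quoted, or particular families, such as the affine equivariant M-estimators of Maronna (1976). On the positive side, a model with $M$ elements can be mixed with its average so as to bound the likelihood ratios; see Compton et al. (2026) for a recent use of this device. With the usual comparison of Kullback information and Hellinger distance (Birgé and Massart 1998, Lemma 5), this leads to a factor $\log(M/\varepsilon)$ in front of $\varepsilon$.

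We prove that a factor of order $\log M/\log\log M$ is always attainable, and that on some models no additive criterion does better. For infinite models the loss is polynomial. Consider parameter spaces with the entropy of a Lipschitz class, and an error on the model of order $n^{-2/3}$. Tests still give the risk $n^{-2/3}$. A suitable contrast always gives $n^{-4/9}$, and there is a space on which no contrast gives less than $n^{-4/9}(\log n)^{-2/3}$, up to a constant. In that example the erroneous model is obtained by deleting finitely many points.

Our results have three limitations. The last logarithmic gap remains open. The optimal contrast for finite models depends on $\varepsilon$. Its construction uses a fixed point theorem and is not meant as an algorithm.

Section 2 contains the definitions and the upper bound for finite models. Section 3 deals with polynomial entropy and Section 4 with the lower bounds. Two elementary lemmas and the construction of the optimal contrast are in the Appendices.

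## 2 The framework and the main theorem

We observe i.i.d. variables $X_1,\dots,X_n$ with distribution $P$ on a measurable space $\mathscr X$. A model is a set of probabilities on $\mathscr X$. We write $Q[f]=\int f\,dQ$. The Hellinger distance is given by $h^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$, and $K$ is the Kullback information, so that $K\ge 2h^2$. On a finite space we identify a probability with its mass function. The letters $c,C$ stand for positive constants which may change from line to line. They are absolute unless stated otherwise.

**Definition 1.** A *criterion* on a model $S$ is a family of real measurable functions $\gamma(\cdot,t)$, $t\in S$. It is a *contrast* if $s[\gamma(\cdot,s)]\le s[\gamma(\cdot,t)]$ for all $s,t\in S$.

Our upper bounds are attained by contrasts, and our lower bounds hold for all criteria. As in Theorem 1 of Birgé and Massart (1993), a criterion is judged by its worst minimizer. Some such convention is necessary, since every estimator minimizes the zero criterion. When the minimum is attained we therefore set
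$$\operatorname{Err}_n(\gamma,P)=\sup\{h^2(P,t):\ t\text{ minimizes }\gamma_n\text{ over the model}\}.$$

**Theorem 1.** *Let $|S|\le M$, $M\ge16$ and $\varepsilon\ge(\log M)/n$. There is a contrast $\gamma$ on $S$ such that, whenever $h^2(P,S)\le\varepsilon$,*
$$\operatorname{Err}_n(\gamma,P)\le C\varepsilon\,\frac{\log M}{\log\log M}$$
*with probability at least $1-e^{-n\varepsilon}$.*

*Comments.* The quantity $(\log M)/n$ is the usual risk bound for a model with $M$ elements. The condition on $\varepsilon$ thus covers errors of the order of this risk and all larger ones. Theorem 4 will show that the bound is optimal throughout this range, as long as it is smaller than 1.

Theorem 1 follows from a statement which involves no sample.

**Theorem 2.** *Let $|S|\le M$, $M\ge16$ and $\varepsilon>0$. There is a contrast $\gamma$ on $S$, taking finitely many values, such that for all $s,t\in S$ and all probabilities $Q$ with $h^2(Q,s)\le\varepsilon$,*
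$$Q[\gamma(\cdot,t)-\gamma(\cdot,s)]\ge\frac18h^2(s,t)-C\varepsilon\,\frac{\log M}{\log\log M}.$$

The proof is in Appendix 2. We return to samples by means of the following notion.

**Definition 2.** A criterion on $S$ is *$(\varepsilon,\Delta)$-separating* if $Q[\gamma(\cdot,t)-\gamma(\cdot,s)]>0$ whenever $s,t\in S$, $h^2(Q,s)\le\varepsilon$ and $h^2(s,t)\ge\Delta$.

**Lemma 1.** *Let $S$ be finite and let $\gamma$ be a $(4\varepsilon,\Delta)$-separating criterion with finitely many values. Suppose that $s\in S$ and $h^2(P,s)\le\varepsilon$. With probability at least $1-|S|e^{-2n\varepsilon}$, every $t$ such that $\gamma_n(t)\le\gamma_n(s)$ satisfies $h^2(s,t)<\Delta$.*

*Proof.* Fix $t$ with $h^2(s,t)\ge\Delta$ and put $\xi=\gamma(\cdot,t)-\gamma(\cdot,s)$. If $Q[\xi]\le0$, then $h(Q,s)>2\sqrt\varepsilon$, so $K(Q,P)\ge2h^2(Q,P)\ge2\varepsilon$. The Cramér–Chernoff bound in its entropy form (Csiszár 1984) reads
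$$\mathbb P\Big[\sum_i\xi(X_i)\le0\Big]\le\exp\big(-n\inf\{K(Q,P):Q[\xi]\le0\}\big).$$
It remains to sum over $t$. □

*Proof of Theorem 1.* Theorem 2, applied with $4\varepsilon$, provides a $(4\varepsilon,\Delta)$-separating contrast with $\Delta=C\varepsilon\log M/\log\log M$. Apply Lemma 1 and the triangle inequality. □

*Remarks.* 1) In constructing contrasts on a finite model we may assume that $\mathscr X$ is finite. Indeed, some finite measurable partition retains at least half of each $h^2(s,t)$, $s,t\in S$. Passing to this partition increases no Hellinger distance, and a contrast for the image model is also a contrast for $S$.

2) On a finite space, every affine function $A$ of a probability $z$ can be written $A(z)=z[f]$. Suppose that affine functions $A_t$ and a function $\Phi$ satisfy $A_t\le\Phi$ and $A_t(t)=\Phi(t)$. Then $z[\gamma(\cdot,t)]=-A_t(z)$ defines a contrast. This is the classical construction of proper scoring rules; see Gneiting and Raftery (2007).

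## 3 Models with polynomial entropy

Let $H(\delta,\Theta)$ be the logarithm of the smallest cardinality of a Hellinger $\delta$-net contained in $\Theta$. We assume that, for some $\alpha>0$ and $A\ge1$,
$$H(\delta,\Theta)\le A\delta^{-1/\alpha}\qquad(0<\delta\le1),\tag{3.1}$$
and we put $\beta=2\alpha/(2\alpha+1)$. We call $\Theta'$ an *$\varepsilon$-perturbation* of $\Theta$ if every point of either set is within distance $\sqrt\varepsilon$ of a point of the other.

Under (3.1) the minimax risk for the loss $h^2$ is $O(n^{-\beta})$. Estimators built from tests on an $\varepsilon$-perturbation have risk $O(\varepsilon+n^{-\beta})$ on $\Theta$ (Birgé 1983, 2006).

**Theorem 3.** *Assume (3.1) and $n^{-\beta}\le\varepsilon\le1$. On every $\varepsilon$-perturbation $\Theta'$ of $\Theta$ there is a contrast $\gamma$ such that*
$$\sup_{P\in\Theta}\mathbb E[\operatorname{Err}_n(\gamma,P)]\le C(A,\alpha)\,\varepsilon^\beta .$$

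The rate $\delta^2=\varepsilon^\beta$ solves $\delta^2=\varepsilon\,\delta^{-1/\alpha}$. This is the familiar equation $n\delta^2=H(\delta)$ with $n$ replaced by $1/\varepsilon$. In view of Theorem 5, an error $\varepsilon$ on the model can cost an M.C.E. about as much as discarding all but $1/\varepsilon$ observations.

For a measurable function $a:(0,\infty)\to[0,1]$ and $z,t\ge0$, define
$$d_a(z,t)=\int_t^z(z-v)\,a(v)\,\frac{dv}{v}\ \ge0 .$$
This is the Taylor remainder of a convex function with second derivative $a(v)/v$. For $a=1$ it is $d(z,t)=z\log(z/t)-z+t$. The next lemma is proved in Appendix 1.

**Lemma 2.** (i) *If $\int a(v)\,dv/v\le L$, then $d_a(z,t)\le(3+4L)(\sqrt z-\sqrt t)^2$.*

(ii) *Suppose that $a=1$ on a closed interval, and let $\bar z,\bar t$ be the points of this interval closest to $z,t$. Then $d_a(z,t)\ge(\sqrt{\bar z}-\sqrt{\bar t})^2$. In particular $d(z,t)\ge(\sqrt z-\sqrt t)^2$.*

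(iii) *If $q\ge p/2$, then $d(z,q)\le C[d(z,p)+(\sqrt p-\sqrt q)^2]$.*

*Proof of Theorem 3.* Move each point of a minimal $\sqrt\varepsilon$-net of $\Theta$ to a point of $\Theta'$ at distance at most $\sqrt\varepsilon$. We get a set $S\subset\Theta'$ such that every point of $\Theta\cup\Theta'$ is within $3\sqrt\varepsilon$ of $S$, and
$$\log|S|\le A\varepsilon^{-1/(2\alpha)}\le An\varepsilon .$$
Put $\varepsilon_1=9A\varepsilon$ and $\delta^2=\varepsilon^\beta$. Let $N$ be a minimal $\delta$-net of $\Theta$. Every point of $S$ is within $2\delta$ of $N$. Constants may now depend on $A$ and $\alpha$.

We first construct a contrast on $S$, taking $\mathscr X$ finite by Remark 1. Let $q$ be the average of the elements of $N$, and let $a_x$ be the indicator of $[\delta^2q(x),|N|q(x)]$. Lemma 2(i) applies with $L=\log(|N|/\delta^2)\le C\delta^{-1/\alpha}$. Set $D(z,t)=\sum_xd_{a_x}(z(x),t(x))$. The tangents to the convex function $D(\cdot,0)$ define a contrast $\gamma^0$ for which
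$$Q[\gamma^0(\cdot,t)-\gamma^0(\cdot,s)]=D(Q,t)-D(Q,s).$$

Every element of $N$ is bounded by $|N|q$. Clipping $s\in S$ to the above intervals therefore moves $\sqrt s$ by at most $(8\delta^2+\delta^2)^{1/2}=3\delta$ in $\ell^2$. Clipping is also a contraction on square roots. For $h^2(Q,s)\le4\varepsilon_1$, Lemma 2 thus gives
$$D(Q,t)^{1/2}\ge\sqrt2\,h(s,t)-\sqrt{8\varepsilon_1}-6\delta,\qquad D(Q,s)\le8(3+4L)\varepsilon_1\le C\delta^2 .$$
Hence $\gamma^0$ is $(4\varepsilon_1,\Delta)$-separating with $\Delta=C\delta^2$.

For $t\in\Theta'$, let $t^\circ\in S$ minimize $u\mapsto t[\gamma^0(\cdot,u)]$, with $t^\circ=t$ when $t\in S$. Then $\gamma(\cdot,t)=\gamma^0(\cdot,t^\circ)$ is a contrast on $\Theta'$. Definition 2 with $Q=t$ shows that $h(t,t^\circ)\le3\sqrt\varepsilon+\sqrt\Delta$.

By Lemma 1, all minimizers of $\gamma_n$ are consequently within $C\delta$ of $P$, except on an event of probability at most
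$$|S|e^{-2n\varepsilon_1}\le e^{-n\varepsilon}\le\exp(-\varepsilon^{-1/(2\alpha)})\le C\varepsilon^\beta .\qquad\square$$

## 4 Instability of all minimum contrast estimators

Both lower bounds come from the following construction.

**Proposition 1.** *Let $J=R^2$ for an integer $R\ge2$, and let $0<\tau\le1/(6J)$. There are a finite set $W$ and two sets $S,S'$ of probabilities on $W\cup\{*\}$, with $\log|S\cup S'|\le CJ\log J$, which have the following properties.*

(i) *Each element of $S$ gives mass $3J\tau$ to $W$, and $h^2(s,t)\ge J\tau/192$ for distinct $s,t\in S$.*

(ii) *Each element of $S'$ gives mass at most $4J\tau$ to $W$ and is within $2\sqrt\tau$ of $S$.*

(iii) *For every $n\ge1/\tau$ and every criterion $\gamma$ on $S$, there are $P\in S'$ and distinct $s,t\in S$ such that $h(P,s)\le2\sqrt\tau$ and, under $P$,*
$$\mathbb P[\gamma_n(t)\le\gamma_n(s)]\ge1/13 .$$

We shall build random elements $s_0,\dots,s_{T+1}$ of $S$, the first and last having the same law, and random probabilities $y_j$ close to $s_j$ such that
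$$\mathbb E[y_j\mid s_j]=s_j,\qquad\mathbb E[y_j\mid s_{j+1}]=s_{j+1}.\tag{4.1}$$
No criterion can always prefer $s_j$ to $s_{j+1}$ under $y_j$, because the expected preferences sum to zero. This is a randomized form of the cycle condition of Rochet (1987).

Informally, a mass of order $J\tau$ starts at one point and spreads a little at each step, which keeps the states far apart. Meanwhile a fair game with small stakes builds a new atom elsewhere. At the end the new atom takes the place of the old one.

### A) Construction of the parameter space

*The game.* Start from $r_0=\kappa_0=0$. The process $(r_j,\kappa_j)$ moves as follows.

- If $r_j=0$ and $\kappa_j<J$, a new attempt begins: $r_{j+1}=1$ and $\kappa_{j+1}=\kappa_j+1$.
- If $0<r_j<R$, then $r_{j+1}=r_j\pm1$ with probabilities $(2r_j\mp1)/(4r_j)$, and $\kappa_{j+1}=\kappa_j$.
- In all other cases the process does not move.

During an attempt $r_j^2$ is a martingale, so the attempt reaches $R$ with probability $1/J$. Since $d(r_{j+1}^2,r_j^2)\ge1$, the process $r_j^2\log r_j^2$ has drift at least 1 during the attempt. By optional stopping, the expected time from level 1 to $\{0,R\}$ is at most $\log J$.

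The game therefore stops after at most $J(1+\log J)$ steps on average. For $T=\lceil4J(1+\log J)\rceil$ we obtain $\mathbb P[r_T=R]\ge1-e^{-1}-1/4>1/3$. Thus
$$m:=\mathbb E[r_T^2]\in[J/3,J].$$

*The sample space.* Let $N=1000J^2$ and
$$W=(\{1,\dots,N\}\times\{0,1\})^J\times(\{0,1\}^2)^T .$$
A point of $W$ has $J$ long letters and $T$ short letters. We have $\log|W|\le J(14+8\log J)<N/16$.

Two uniform words of $\{0,1\}^N$ have Hamming distance outside $[N/4,3N/4]$ with probability at most $2e^{-N/8}$. We can therefore choose words $\chi_w$, $w\in W$, whose pairwise distances all lie in this interval. The value of $e+\chi_w(i)$ modulo 2 splits the long alphabet $\{(i,e)\}$ into two *$w$-halves*, each of size $N$. Halves attached to different points $w$ share at most $3N/4$ elements.

*The states.* Let $v,w_1,\dots,w_J$ be uniform on $W$, independent of each other and of the game. For $0\le j\le T$, let $A_j$ be the set of points of $W$ which agree with $v$ on all the following data:

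- the $w_{\kappa_j}$-half containing long letter number $\kappa_j$, if $j\ge1$;
- the long letters of index larger than $\kappa_j$;
- for each $i\le j$, the second bit of short letter $i$ if $r_i>r_{i-1}$, and its first bit otherwise;
- the short letters of index larger than $j$.

Given the game and the $w_i$, the set $A_j$ is the cell containing $v$ in a partition of $W$. These partitions become coarser as $j$ increases, and $A_0=\{v\}$. The set $A_j$ determines $j$, the path $r_0,\dots,r_j$ and, if $j\ge1$, the point $w_{\kappa_j}$.

Let $U_A$ be the uniform distribution on $A$, and put
$$Z(A,r,w)=(1-3J\tau)\delta_*+\tau\big[m\,U_A+r^2\delta_w+(3J-m-r^2)U_W\big].$$
This probability has full support, and it does not depend on $w$ when $r=0$. Define
$$s_j=Z(A_j,r_j,w_{\kappa_j})\quad(j\le T),\qquad y_j=Z(A_j,r_{j+1},w_{\kappa_{j+1}})\quad(j<T).$$
Close the cycle by setting $y_T=s_T$, $A_{T+1}=\{w_{\kappa_T}\}$ and $s_{T+1}=Z(A_{T+1},0,\cdot)$. The point $w_{\kappa_T}$ is uniform and independent of the game, so $s_{T+1}$ has the law of $s_0$. Each $s_j$ is a function of $A_j$.

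Let $S$ be the set of possible values of the $s_j$. Let $S'$ be the set of all $(1-\tau)y+\tau\delta_x$, where $y$ is a possible value of some $y_j$ and $x\in W\cup\{*\}$.

*Proof of Proposition 1.* Each of $S$ and $S'$ has at most $(T+1)2^T(|W|+1)^4$ elements. This gives the bound on their size.

(i) Let $A\ne A'$ be possible values of the $A_j$, with $|A|\ge|A'|$, and let $s,s'$ be the corresponding probabilities. Both sets are products. Two different factors $F,F'$ in the same coordinate satisfy $|F\cap F'|\le\frac34\sqrt{|F||F'|}$, as one checks on singletons, pairs, halves and the full long alphabet. Hence $|A\cap A'|\le\frac34|A|$.

Let $E$ be $A\setminus A'$, with the point $w$ of $s'$ removed if $A'$ is not a singleton. In that case $|A|\ge N$. So $U_A(E)\ge1/8$ in all cases, while $U_W(E)\le2^{-T}$. It follows that
$$s(E)\ge J\tau/24,\qquad s'(E)\le3J\tau2^{-T}\le J\tau/96 .$$
Therefore $2h^2(s,s')\ge(\sqrt{s(E)}-\sqrt{s'(E)})^2\ge J\tau/96$. In particular $s_j$ determines $A_j$, and $s_{j+1}\ne s_j$.

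(ii) The point $w_{\kappa_j}$ changes only when $r_j=0$. Thus $s_j$ and $y_j$ are mixtures of the same four probabilities, and only the last two weights can differ. In both, the weight of $U_W$ is at least $J\tau$. Comparing the vectors of weights, we get
$$2h^2(y_j,s_j)\le\tau+\frac{(2R\tau)^2}{4J\tau}=2\tau .$$
Since $h^2((1-\tau)y+\tau\delta_x,y)\le\tau$, assertion (ii) follows.

(iii) We first check (4.1). The first identity holds because $r_j^2$ is a martingale during an attempt, and because $\mathbb E[\delta_w]=U_W$ for the fresh point of a new attempt.

For the second identity, condition on the game and on all the $w_i$. If $j<T$, the average of $U_{A_j}$ given $A_{j+1}$ is $U_{A_{j+1}}$, because the partitions are nested. This is the required identity. If $j=T$, the average of $U_{A_T}$ is $U_W$, and that of $y_T$ is
$$(1-3J\tau)\delta_*+\tau\big[r_T^2\delta_{w_{\kappa_T}}+(3J-r_T^2)U_W\big].$$
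Averaging again, given $w_{\kappa_T}$ only, replaces $r_T^2$ by $m$ and yields $s_{T+1}$.

Now put $\phi_j=\mathbb E\big[s_j[\gamma(\cdot,s_j)]\big]$. By (4.1),
$$\sum_{j=0}^T\mathbb E\big[y_j[\gamma(\cdot,s_{j+1})-\gamma(\cdot,s_j)]\big]=\phi_{T+1}-\phi_0=0 .$$
Some possible value $(y,s,t)$ of some $(y_j,s_j,s_{j+1})$ therefore satisfies $y[\xi]\le0$, where $\xi=\gamma(\cdot,t)-\gamma(\cdot,s)$. Let $x$ minimize $\xi$, put $\mu=-\xi(x)\ge0$, and take $P=(1-\tau)y+\tau\delta_x$.

If $\mu=0$, then $\xi=0$ because $y$ has full support, and we are done. Otherwise $\xi+\mu\ge0$ and
$$P[\xi+\mu]\le(1-\tau)\mu\le n\mu/(n+1).$$
A theorem of Feige (2006) states that the sum of $n$ independent nonnegative variables with means at most 1 is less than $n+1$ with probability at least $1/13$. Applied to the variables $(n+1)(\xi(X_i)+\mu)/(n\mu)$, it gives $\mathbb P[\sum_i\xi(X_i)<0]\ge1/13$. □

### B) Finite models

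**Theorem 4.** *Let $M$ be larger than some absolute constant and let $(\log M)/n\le\varepsilon\le1$. There is a model $S$ with $|S|\le M$ such that, for every criterion $\gamma$ on $S$, some $P$ with $h^2(P,S)\le\varepsilon$ satisfies*
$$\mathbb P\Big[\operatorname{Err}_n(\gamma,P)\ge c\min\Big(1,\ \varepsilon\frac{\log M}{\log\log M}\Big)\Big]\ge\frac1{13}.$$

*Proof.* Choose a square $J$ of order $\log M/\log\log M$, small enough for Proposition 1 to give $|S|\le M$. Put $\tau=\min(\varepsilon/4,1/(6J))$. For large $M$ we have $n\ge1/\tau$.

On the event in (iii), some minimizer differs from $s$. Its distance to $P$ is at least $\sqrt{J\tau/192}-2\sqrt\tau\ge c\sqrt{J\tau}$. □

### C) A compact parameter space with no stable M.C.E.

**Theorem 5.** *For every $\alpha>0$ there are constants $A,c,\varepsilon_0>0$ and a compact model $\Theta$ satisfying (3.1), with minimax risk of order $n^{-\beta}$, such that the following holds. If $n^{-\beta}\le\varepsilon\le\varepsilon_0$, one can delete finitely many points of $\Theta$ to get an $\varepsilon$-perturbation $\Theta'$ on which every criterion satisfies*
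$$\sup_{P\in\Theta}\mathbb P\Big[\operatorname{Err}_n(\gamma,P)\ge c\Big(\frac{\varepsilon}{\log(1/\varepsilon)}\Big)^{\beta}\Big]\ge\frac1{13}.$$

With $\varepsilon=n^{-\beta}$, requirement 2) fails by a factor at least of order $n^{\beta(1-\beta)}(\log n)^{-\beta}$. The criterion may depend on $n$, $\Theta$ and $\Theta'$.

*Proof.* Constants may depend on $\alpha$. For all large $k$, put
$$\tau_k=4^{-k},\qquad b_k=(\tau_k/k)^\beta,\qquad J_k=\big\lceil\sqrt{b_k/\tau_k}\,\big\rceil^2 .$$
Then $J_k\to\infty$ and $b_k\le J_k\tau_k\le4b_k\to0$. Moreover
$$J_k\log J_k\le Ckb_k/\tau_k=Cb_k^{-1/(2\alpha)}.$$

Apply Proposition 1 with disjoint sets $W_k$ and a common point $*$, and call $S_k\cup S'_k$ the $k$-th block. Let $\Theta$ be the union of the blocks, of $\{\delta_*\}$ and of a model $\Theta_0$ on a disjoint copy of $[0,1]$. For $\Theta_0$ we take the densities with values in $[1/2,3/2]$ which belong to a closed ball, centred at 1, of the Hölder space of order $\alpha$. Its entropy is of order $\delta^{-1/\alpha}$ and its minimax risk is of order $n^{-\beta}$ (see Birgé 1983).

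The $k$-th block is within squared distance $16b_k$ of $\delta_*$, so $\Theta$ is compact. There are $O(1+\log(1/\delta))$ blocks with $16b_k>\delta^2$, and each has at most $\exp(C\delta^{-1/\alpha})$ points. This proves (3.1), and with it the assertion on the minimax risk.

Choose $k$ with $4\tau_k\le\varepsilon<16\tau_k$ and delete $S'_k\setminus S_k$. By (ii), the result $\Theta'$ is an $\varepsilon$-perturbation. If $\varepsilon_0$ is small, then $n\ge\varepsilon^{-1/\beta}\ge1/\tau_k$.

Elements of $\Theta'\setminus S_k$ give no mass to $W_k$. By (i), each $s\in S_k$ is therefore at squared distance at least $b_k/192$ from the rest of $\Theta'$. Apply (iii) to the restriction of the criterion to $S_k$, and conclude as in Theorem 4. □

*Remarks.* (i) Deterministic penalties are covered, since they can be absorbed into $\gamma$. So are sieves contained in the model: if the sieve omits some $s$ of $S$ (or $S_k$), take $P=s$. When the minimum is not attained, the proof applies to approximate minimizers.

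(ii) If the inequality in Definition 1 is strict for $s\ne t$, the case $\xi=0$ cannot occur. The lower bounds then hold however ties are broken.

## 5 Appendix 1

*Proof of Lemma 2.* With $v=r^2$ we have
$$|z-v|\,\frac{dv}v=2|\sqrt z-r|\,(1+\sqrt z/r)\,dr .\tag{5.1}$$

(i) The range $v\ge z/4$ contributes at most $3(\sqrt z-\sqrt t)^2$. The range $v<z/4$ contributes at most $zL$. It is met only if $t<z/4$, and then $z\le4(\sqrt z-\sqrt t)^2$.

(ii) Integrate the lower bound $2|\sqrt z-r|$ between $\sqrt{\bar t}$ and $\sqrt{\bar z}$. Unless it is a point, this segment lies between $\sqrt t$ and $\sqrt z$.

(iii) If $z\le8q$, then (5.1) gives $d(z,q)\le4(\sqrt z-\sqrt q)^2$, and we conclude by (ii) and the triangle inequality. If $z>8q$, then $z>4p$ and $d(z,q)\le z\log(2z/p)\le6\,d(z,p)$. □

In Appendix 2 we shall use the function
$$\rho(u)=|u|-1+e^{-|u|}.$$
It satisfies $|\rho'|\le1$, $\rho''(u)=e^{-|u|}$ and $\rho(u)\ge e^{-1}\min(u^2,|u|)$. Comparing second derivatives gives $\rho(u)\le4\log\cosh(u/2)$. For probabilities $z,q,q'$ on a finite space, with $q$ and $q'$ positive, it follows that
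$$\frac14\sum_xz\,\rho\Big(\log\frac q{q'}\Big)\le\sum_xz\log\frac{q+q'}{2\sqrt{qq'}}\le\frac{K(z,q)+K(z,q')}2 .\tag{5.2}$$
The last step is the inequality $K(z,(q+q')/2)\ge0$.

**Lemma 3.** *Let $\sigma$ be a finitely supported signed measure of total mass zero, carried by an interval of length $l$. Put $\mathscr E(\sigma)=-\iint\rho(u-v)\,d\sigma(u)\,d\sigma(v)$. If $|g'|\le1$ and $g'$ is 1-Lipschitz, then*
$$\Big(\int g\,d\sigma\Big)^2\le(l+2)\,\mathscr E(\sigma).$$

*Proof.* Let $G(u)=\sigma((u,\infty))$. Integration by parts and Plancherel's formula give
$$\mathscr E(\sigma)=\iint e^{-|u-v|}G(u)G(v)\,du\,dv=\frac1\pi\int\frac{|\hat G(\zeta)|^2}{1+\zeta^2}\,d\zeta .$$
Let $\varphi$ equal $g'$ on the interval and go linearly to zero over a unit length on each side. Then $\int g\,d\sigma=\int\varphi G$. By the Cauchy–Schwarz inequality, its square is at most $\frac12\mathscr E(\sigma)\int(\varphi^2+\varphi'^2)\le(l+2)\mathscr E(\sigma)$. □

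## 6 Appendix 2

We now prove Theorem 2. Put $\Lambda=\log M$ and $B=\sqrt\Lambda$. By enlarging $M$ we may assume that $\Lambda$ exceeds any given constant. We may also assume that $\varepsilon\le1/B$, since otherwise $\gamma=0$ will do. By Remark 1 of Section 2, it is enough to treat a finite $\mathscr X$ and to obtain $1/4$ in place of $1/8$.

The contrast will behave like a log-likelihood truncated at height $B$ around a reference density. The reference is chosen by a two-part code, as in Barron and Cover (1991), and the difficulty is that this choice must itself be stable. We first find a resolution at which all good references are close on the logarithmic scale. We then make the choice among them smooth.

The selection of a small increment of mutual information follows Raghavendra and Tan (2012). Gaining an iterated logarithm by a choice of scale is reminiscent of Fakcharoenphol et al. (2003).

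**Definition 3.** A *code of order $k$* is a finite family of positive probabilities $q_i$ with positive weights $w_i$ summing to 1. We put $L_i=-\log w_i$ and $u_i=\log q_i$. For $s\in S$ we define
$$V(s)=K\Big(s^{\otimes k},\sum_iw_iq_i^{\otimes k}\Big),\qquad e_s(i)=L_i+2kK(s,q_i)-V(s),$$
$$b(s)=\log\Lambda+\min_ie_s(i).$$
The code is *regular* if, for all $s,i,j$,
$$\|u_i-u_j\|_\infty\le\log\Lambda+e_s(i)+e_s(j).\tag{6.1}$$

Since $V(s)\le L_i+kK(s,q_i)$, we always have
$$e_s(i)\ge kK(s,q_i)\ge0,\qquad b(s)\ge1 .\tag{6.2}$$

**Proposition 2.** *Let $\theta$ be a random element of $S$. Given $\theta$, let $Y_1,Y_2,\dots$ be i.i.d. with law $\theta$. Let $I_k$ be the mutual information between $\theta$ and $(Y_1,\dots,Y_k)$. For every $k\ge1$ there is a regular code of order $k$ such that*
$$\mathbb E[b(\theta)]\le C\big(\log\Lambda+k(I_{k+1}-I_k)\big).$$

**Proposition 3.** *There is a constant $c_1>0$ with the following property. Every regular code whose order satisfies $1/B\le k\varepsilon\le c_1$ yields a contrast on $S$ such that, for $s,t\in S$ and $h^2(y,s)\le\varepsilon$,*
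$$y[\gamma(\cdot,t)-\gamma(\cdot,s)]\ge\frac14h^2(s,t)-C\varepsilon\big(B+b(s)+b(t)\big).$$

*Proof of Proposition 2.* We first show how to make a code regular, and then choose the code.

*Regularization.* Take at most $M$ probabilities $p_i$, with weights $w_i\ge1/(2M)$. For a family $q$ of positive probabilities, consider the stochastic matrix
$$T_q(i,j)=\sum_{\mathbf x\in\mathscr X^k}q_i^{\otimes k}(\mathbf x)\,\frac{w_jq_j^{\otimes k}(\mathbf x)}{\sum_lw_lq_l^{\otimes k}(\mathbf x)} .$$
Let $U$ be uniform on $\mathscr X$. Brouwer's theorem, applied on the set of families with $q_i\ge U/(4k)$, provides a solution of
$$q_i=\Big(1-\frac1\Lambda-\frac1{4k}\Big)p_i+\frac U{4k}+\frac1\Lambda\sum_jT_q(i,j)\,q_j .\tag{6.3}$$

Jensen's inequality under $s^{\otimes k}$, followed by (6.2), gives
$$\log T_q(i,j)\ge-kK(s,q_i)-L_j-kK(s,q_j)+V(s)\ge-e_s(i)-e_s(j).$$
Since $q_i\ge T_q(i,j)q_j/\Lambda$, the code $(q_i,w_i)$ is regular.

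We next check that $q_i$ is close to $p_i$. The denominator in $T_q(i,j)$ is at least the geometric mean of its terms of index $i$ and $j$. Hence $T_q(i,j)\le\sqrt{2M}\,e^{-kh^2(q_i,q_j)}$, and Jensen's inequality gives
$$k\sum_jT_q(i,j)\,h^2(q_i,q_j)\le\log(M\sqrt{2M})\le2\Lambda .$$
By (6.3), the convexity of $h^2$ and the triangle inequality,
$$h^2(q_i,p_i)\le\frac1{4k}+\frac4k+\frac2\Lambda\,h^2(q_i,p_i).$$
Thus $h^2(q_i,p_i)\le9/k$. As $q_i\ge p_i/2$, Lemma 2(iii) yields an absolute constant $C_0$ such that
$$kK(s,q_i)\le C_0\big(kK(s,p_i)+1\big).\tag{6.4}$$

*Choice of the code.* Let $\mathbf Y=(Y_1,\dots,Y_k)$, and let $p_{\mathbf Y}$ be the conditional law of $Y_{k+1}$ given $\mathbf Y$. By the chain rule, $\mathbb E[K(\theta,p_{\mathbf Y})]=I_{k+1}-I_k$.

We use the strong functional representation lemma of Li and El Gamal (2018). It states that a pair $(\theta,\mathbf Y)$ with mutual information $I$ can be realized with $\mathbf Y=\psi(\theta,Z)$, where $Z$ is independent of $\theta$, in such a way that the conditional Shannon entropy of $\mathbf Y$ given $Z$ is at most $I+\log_2(I+1)+4$, all quantities being in bits. In natural units this bound is at most $I_k+C\log\Lambda$, because $I_k\le\Lambda$.

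Fixing a suitable value of $Z$, we obtain a deterministic map $s\mapsto i(s)$ and probabilities $p_i$ such that
$$\operatorname{Ent}(i(\theta))+2C_0k\,\mathbb E[K(\theta,p_{i(\theta)})]\le I_k+C\log\Lambda+2C_0k(I_{k+1}-I_k),$$
where $\operatorname{Ent}$ denotes Shannon entropy. The map has at most $M$ values.

Let $w$ be the average of the law of $i(\theta)$ and the uniform law on these values. Then $w_i\ge1/(2M)$ and $\mathbb E[L_{i(\theta)}]\le\operatorname{Ent}(i(\theta))+\log2$. Regularize this family as above.

The number $I_k$ is the minimum of $\mathbb E[K(\theta^{\otimes k},Q)]$ over all probabilities $Q$ on $\mathscr X^k$, so $\mathbb E[V(\theta)]\ge I_k$. The result now follows from $b(\theta)\le\log\Lambda+e_\theta(i(\theta))$ and (6.4), since the two terms $I_k$ cancel. □

*Proof of Proposition 3.* Let $\omega:\mathbb R\to[0,1]$ be 1-Lipschitz, equal to 1 on $[-B,B]$ and to 0 outside $[-B-1,B+1]$. For probabilities $z,t$ put
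$$D_i(z,t)=\sum_x\int_{t(x)}^{z(x)}(z(x)-v)\,\omega(\log v-u_i(x))\,\frac{dv}v .$$
Note that $0\le D_i(z,q_i)\le K(z,q_i)$. Define
$$\ell_i(z)=\frac{L_i}k+4K(z,q_i)-D_i(z,q_i),$$
$$f_z(i,j)=\frac{\ell_i(z)+\ell_j(z)}2-\frac14\sum_xz\,\rho(u_i-u_j).$$
For a probability $\nu$ on the indices, let $F(z,\nu)=\sum_{i,j}\nu(i)\nu(j)f_z(i,j)$. Choose a minimizer $\nu_z$ of $F(z,\cdot)$. Finally set
$$\Psi(z,\nu)=4\sum_xz\log z-F(z,\nu),\qquad\Phi(z)=\Psi(z,\nu_z)=\max_\nu\Psi(z,\nu).$$

Up to an affine function of $z$, $\Psi(z,\nu)$ equals $\sum_i\nu(i)D_i(z,q_i)$. It is therefore convex in $z$, and continuously differentiable up to the boundary of the simplex. Let $A_t$ be the tangent to $\Psi(\cdot,\nu_t)$ at $t$. Taylor's formula gives
$$\Phi(z)-A_t(z)=\big[F(z,\nu_t)-F(z,\nu_z)\big]+\sum_i\nu_t(i)D_i(z,t).\tag{6.5}$$
Both terms are nonnegative, and both vanish at $z=t$. By Remark 2 of Section 2, the $A_t$ define a contrast, for which
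$$y[\gamma(\cdot,t)-\gamma(\cdot,s)]=[\Phi(y)-A_t(y)]-[\Phi(y)-A_s(y)].\tag{6.6}$$

Fix $s\in S$ and $y$ with $h^2(y,s)\le\varepsilon$. Write $e=e_s$, $b=b(s)$ and $e_{ij}=(e(i)+e(j))/2$. Let $0$ be an index which minimizes $e$.

*Localization of the minimizers.* By (5.2) and (6.2),
$$e_{ij}\le kf_s(i,j)-V(s)\le3e_{ij}.\tag{6.7}$$
We transfer this estimate from $s$ to $y$. Write $K(z,q_i)=\sum_xd(z(x),q_i(x))$. The derivative of $\ell_i$ with respect to $z(x)$ is then
$$4(\log z(x)-u)-\int_0^{\log z(x)-u}\omega,\qquad u=u_i(x).$$
Let $g_x(u)$ be the average of this expression as $z(x)$ runs from $s(x)$ to $y(x)$, with $g_x=0$ if these two values coincide. Then $|g_x'|\le4$, $g_x'$ is 1-Lipschitz, and
$$f_y(i,j)-f_s(i,j)=\sum_x(y-s)\Big[\frac{g_x(u_i)+g_x(u_j)}2-\frac14\rho(u_i-u_j)\Big].\tag{6.8}$$
This differs from its value at $(0,0)$ by at most $3\sum_x|y-s|\,(|u_i-u_0|+|u_j-u_0|)$.

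By (6.1), $\|u_i-u_0\|_\infty\le b+e(i)$. The lower bound on $\rho$, together with (5.2) and (6.2), then gives
$$\sum_xs\,(u_i-u_0)^2\le C(b+e(i))\sum_xs\,\rho(u_i-u_0)\le C(b+e(i))^2/k .$$
We also have
$$|y-s|\le(\sqrt y-\sqrt s)^2+2\sqrt s\,|\sqrt y-\sqrt s| .\tag{6.9}$$
The Cauchy–Schwarz inequality therefore yields
$$k\sum_x|y-s|\,|u_i-u_0|\le C\big(k\varepsilon+\sqrt{k\varepsilon}\big)(b+e(i)).$$
If $c_1$ is small enough, (6.7) now shows that for some number $V'$ independent of $i$ and $j$,
$$\frac{e_{ij}-b}2\le kf_y(i,j)-V'\le\frac{7e_{ij}+b}2 .\tag{6.10}$$

Taking $i=j=0$ gives $kF(y,\nu_y)-V'\le4b$. Hence, for every $\nu$,
$$\sum_i\nu(i)e(i)\le2k\big[F(y,\nu)-F(y,\nu_y)\big]+9b .\tag{6.11}$$
If $\nu_y(i)>0$, the first order condition for a minimum on the simplex gives $\sum_j\nu_y(j)f_y(i,j)=F(y,\nu_y)$. By (6.10), $e(i)/4-b/2\le4b$. Thus
$$\nu_y(i)>0\quad\Longrightarrow\quad e(i)\le18b\quad\text{and}\quad\|u_i-u_0\|_\infty\le19b .\tag{6.12}$$
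This applies in particular to $y=s$.

*Control of $\Phi(y)-A_s(y)$.* Let $\sigma_x$ be the image of $\nu_y-\nu_s$ under $i\mapsto u_i(x)$. By (6.12), it is carried by an interval of length $38b$. The function $F(s,\cdot)$ is quadratic, and its derivative at $\nu_s$ in the direction $\nu_y-\nu_s$ is nonnegative. Therefore
$$F(s,\nu_y)-F(s,\nu_s)\ge\frac14\sum_xs(x)\,\mathscr E(\sigma_x).$$

By (6.8), the increment of $F(y,\cdot)-F(s,\cdot)$ from $\nu_s$ to $\nu_y$ equals $\sum_x(y-s)\eta_x$, where
$$\eta_x=\int\Big[g_x(u)-\frac14\sum_j(\nu_y+\nu_s)(j)\,\rho(u-u_j(x))\Big]\,d\sigma_x(u).$$
The derivative of the integrand is bounded by 5 and is 5-Lipschitz. Hence $|\eta_x|\le Cb$, and Lemma 3 gives $\eta_x^2\le Cb\,\mathscr E(\sigma_x)$. Using (6.9), we get
$$\begin{aligned}F(y,\nu_s)-F(y,\nu_y)&\le\sum_x\Big[|y-s|\,|\eta_x|-\frac14s\,\mathscr E(\sigma_x)\Big]\\&\le\sum_x\Big[Cb(\sqrt y-\sqrt s)^2+C|\sqrt y-\sqrt s|\sqrt{b\,s\,\mathscr E(\sigma_x)}-\frac14s\,\mathscr E(\sigma_x)\Big]\\&\le Cb\varepsilon .\end{aligned}$$
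Moreover $D_i(y,s)\le CB\varepsilon$ by Lemma 2(i). So (6.5) yields
$$\Phi(y)-A_s(y)\le C\varepsilon\,(b(s)+B).\tag{6.13}$$

*Control of $\Phi(y)-A_t(y)$.* Fix $i$, and let $\bar z$ denote $z$ clipped to $[e^{-B}q_i,e^Bq_i]$. Recall that $B\ge2$. We have $d(z,q_i)\ge Bz/2$ where $z>e^Bq_i$, and $d(z,q_i)\ge q_i/2$ where $z<e^{-B}q_i$. Consequently
$$\|\sqrt z-\sqrt{\bar z}\|_2^2\le2K(z,q_i)/B .$$
By Lemma 2(ii), $\|\sqrt{\bar y}-\sqrt{\bar t}\|_2^2\le D_i(y,t)$. Also $\|\sqrt{\bar s}-\sqrt{\bar y}\|_2^2\le2\varepsilon$. The triangle inequality along $s,\bar s,\bar y,\bar t,t$ gives
$$h^2(s,t)\le2D_i(y,t)+4\varepsilon+\frac4B\big(K(s,q_i)+K(t,q_i)\big).$$

We average this with respect to $\nu_t$. By (6.2) and (6.11),
$$\sum_i\nu_t(i)K(s,q_i)\le2\big[F(y,\nu_t)-F(y,\nu_y)\big]+9b(s)/k .$$
By (6.2) and (6.12), applied at $t$, we have $K(t,q_i)\le18b(t)/k$ on the support of $\nu_t$. In view of (6.5) and of $1/(kB)\le\varepsilon$,
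$$h^2(s,t)\le4\big[\Phi(y)-A_t(y)\big]+4\varepsilon+72\varepsilon\,(b(s)+b(t)).\tag{6.14}$$
Relations (6.6), (6.13) and (6.14) prove the proposition. □

*Proof of Theorem 2.* Call an integer $k$ admissible if $1/B\le k\varepsilon\le c_1$. Since $\varepsilon\le1/B$, the sum of $1/k$ over the admissible integers is at least $\log(c_1B/2)\ge\frac14\log\Lambda$.

Whatever the law of $\theta$, the increments $I_{k+1}-I_k$ are nonnegative and their sum is at most $\Lambda$. Some admissible $k$ therefore satisfies $k(I_{k+1}-I_k)\le4\Lambda/\log\Lambda$. By Proposition 2, for every law of $\theta$ there is a regular code of admissible order with
$$\mathbb E[b(\theta)]\le b^*:=C\Lambda/\log\Lambda .$$

Consider the vectors $(b(s))_{s\in S}$ of all regular codes of admissible order. Their convex hull meets the open convex set of vectors whose coordinates are all less than $2b^*$. Otherwise a separating hyperplane would give a law of $\theta$ with $\mathbb E[b(\theta)]\ge2b^*$ for every such code.

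Choose a finite convex combination of these vectors which lies in that set, and form the same combination of the contrasts given by Proposition 3. It is again a contrast, and for $h^2(y,s)\le\varepsilon$ it satisfies
$$y[\gamma(\cdot,t)-\gamma(\cdot,s)]\ge\frac14h^2(s,t)-C\varepsilon(B+4b^*).$$
Since $B\le C\Lambda/\log\Lambda$, the theorem follows. □
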